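# Reweigh: A Sharp Threshold for the Value of Drift Detectors in Deployment Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for a deployed model sees every input for free but pays for each label. For data drifting by $\Delta$ per round, Ginart, Zhang and Zou (2022) showed that the minimax sum of label cost and monitoring error is about $\Delta^{1/4}$, a rate attained without looking at the inputs. We determine which drift detectors improve this rate when they are *valid*, meaning that their statistical distance bounds the change in accuracy. The answer depends on one number, the detector's fat-shattering exponent $p$. The optimal loss has exponent $1/3$, as if all labels were free, **if and only if $p\le 3$**. It has exponent $1/4$ **if and only if $p=\infty$**. For Wasserstein detectors we find the exact exponent in every dimension. Our policy, Reweigh, queries at random and uses the detector to reweight old labels. It needs no density-ratio model and no common support, and it retains the guarantee of periodic querying when the detector is wrong.

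## 1 INTRODUCTION

Expert labels are scarce after deployment, so monitoring systems lean on detectors that compare recent inputs with older ones. The hope is that a good detector can stand in for most of the labels.

Ginart, Zhang and Zou (2022), henceforth GZZ, made this trade-off precise. Under drift $\Delta$, tracking accuracy to within $\epsilon$ takes a query rate of about $\Delta/\epsilon^3$, and periodic querying (PQ) achieves it. Their policy MLDemon postpones queries while a detector is quiet. In its robust regime, even a noiseless detector saves only a constant factor for accuracy estimation (their Thm. 4.3(i)). This leaves open how much a trustworthy detector is worth, and which detectors are worth having.

A detector can do more than time the queries. If past inputs can be reweighted to look like present ones, their labels can be used again. The obstacle is that the present distribution is known only through a short window of recent inputs.

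**Contributions.**

**(1)** For every detector, we decide whether the optimal loss exponent is $1/3$, is $1/4$, or lies strictly between them.

**(2)** For every detector with $p<\infty$, we lower the query rate from $\Delta/\epsilon^3$ to the optimal $\Delta/\epsilon^2$, up to logarithms, for $\epsilon$ above a floor that vanishes polynomially in $\Delta$. The detector's complexity affects only the floor.

**(3)** We introduce *amortized balancing*. It finds weights that are accurate on average over time for each fixed function in a class, without requiring accuracy for the whole class in any one round.

## 2 PROBLEM FORMULATION

We use the protocol of GZZ. Labeled examples arrive independently in rounds $t=1,\dots,T$. The input $X_t$ has law $P_t$ on a set $\mathcal X$, taken countable to avoid measurability issues. Let $C_t\in\{0,1\}$ indicate that the deployed model is correct. Write $Pf=\mathbb E_{X\sim P}f(X)$ and
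$$\eta_t(x)=\mathbb E[C_t\mid X_t=x],\qquad \mu_t=P_t\eta_t .$$
We call $\eta_t$ the *accuracy profile*. A policy sees $X_t$, reports $\hat\mu_t$, and chooses whether to buy $C_t$ ($a_t=1$) or not ($a_t=0$).

The loss is $\mathcal L=cQ+R$, where $c>0$ is fixed and $Q=\frac1T\sum_t a_t$. In the **estimation problem**, $R=\frac1T\sum_t|\hat\mu_t-\mu_t|$. In the **decision problem**, $R$ is the hinge risk at threshold $1/2$: a round costs $|\mu_t-1/2|$ if exactly one of $\hat\mu_t,\mu_t$ is at least $1/2$. Hinge risk is at most estimation risk. We prove upper bounds for estimation and lower bounds for decision, so all results hold for both.

**Feature-Based Anomaly Detection.** A detector embeds the inputs and compares their distributions with a statistical metric. We absorb the embedding and a scale factor into one pseudometric $\mathsf d$ on distributions over $\mathcal X$.

**Definition 2.1 (Valid Detection).** The detector is *valid* for $f:\mathcal X\to[0,1]$ if $|Pf-P'f|\le \mathsf d(P,P')$ for all $P,P'$. Let $\mathcal F$ be the set of such $f$.

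This is a one-sided, population-level counterpart of GZZ's linear detection condition. It allows any amount of harmless drift. Policies know $\mathsf d$ but see the $P_t$ only through samples.

**Definition 2.2 (Detector Exponent).** Let $\mathrm{fat}(\gamma)$ be the largest $m$ for which there are $m$ inputs on which $\mathcal F$ realizes every vector in $\{\frac12-\gamma,\frac12+\gamma\}^m$. Set
$$p=\limsup_{\gamma\to0}\frac{\log \mathrm{fat}(\gamma)}{\log(1/\gamma)}\in[0,\infty].$$

**Assumption on Distributional Drift.** The class $\mathcal P$ consists of the streams satisfying three conditions:

- $d_{\rm TV}(P_t,P_{t+1})\le\Delta$ for all $t$.
- $\eta_t\in\mathcal F$ for all $t$.
- The profile changes at most $\Delta T$ times, at unknown rounds and by arbitrary amounts.

Thus both the support of the inputs and the profile can be replaced completely every $1/\Delta$ rounds. Like GZZ, we let $T\to\infty$ and then $\Delta\to0$:
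$$\mathcal L^*(\Delta)=\limsup_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\mathcal P}\ \mathbb E\mathcal L,\qquad \alpha=\sup\{a:\mathcal L^*(\Delta)=O(\Delta^a)\}.$$

## 3 ALGORITHMS

Reweigh buys each label independently with probability $q\in[\Delta,1]$. Let $M$ be the least power of two that is at least $1/\Delta$. Let $n$ be the least power of two that is at least $M^{2/3}$, and put $\ell=1+\log_2M$.

**Base Estimator.** The base estimator is designed for a fixed profile. It groups rounds into *steps*, each a design round followed by an estimation round. Within it, $t$ counts steps and primes mark design data.

Design inputs are used to build finite *test families* $\mathcal G$ of functions $\mathcal X\to[-1,1]$ (Appendix A.3). Each family is active on an interval of steps, and at most $\ell^2$ are active at once.

Let $\hat P_t$ be the empirical law of the last $n$ estimation inputs. For $w\in\mathbb R^t$, write $w[g]=\sum_{u\le t}w_ug(X_u)$. For rates $\beta\in\{1,\frac12,\dots,\frac1M\}$ and a large universal constant $A$, define
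$$\mathrm{imb}_t(w,g)=|w[g]-\hat P_tg|,\qquad \mathrm{tol}^\beta_t(g)=A\ell^2\Big(\sqrt{\beta\,\hat P_tg^2}+\beta+n^{-1/2}\Big).$$

> **Algorithm 1: Amortized Balancing**
>
> For each family and rate, keep a distribution $\pi_t^\beta$ on the family, initially uniform. Output $1/2$ before step $n$. At each step $t\ge n$:
>
> 1. Let $w_t$ minimize $\|w\|_2$ subject to $\|w\|_1\le\ell$ and, for every active family and rate,
> $$\textstyle\sum_g\pi_t^\beta(g)\big(\mathrm{imb}_t(w,g)-\mathrm{tol}^\beta_t(g)\big)_+\le M^{-2}.$$
> 2. Output $\tilde\mu_t=q^{-1}\sum_{u\le t}w_{t,u}a_uC_u$ for the next two rounds.
> 3. Call an active $g$ *violated at rate $\beta$* if $\mathrm{imb}_t(w_t,g)>\mathrm{tol}^\beta_t(g)+1/M$. Multiply its probability by $e^\beta$, and renormalize to obtain $\pi^\beta_{t+1}$.

The program is always feasible, since the weights of $\hat P_t$ have zero imbalance. In particular, $\|w_t\|_2\le1$.

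**Reweigh.** An outer layer handles profile changes and errant detectors. It restarts every $M$ rounds, and we call these stretches *periods*. Its *experts* are a fresh base estimator started at each round of the period, and a PQ-like expert. The latter averages $a_uC_u/q$ over the previous $\lceil\Delta^{-2/3}q^{-1/3}\rceil$ rounds, across periods. Outputs are clipped to $[0,1]$ and default to $1/2$. A *path* $e$ assigns an expert to each round of the period, and $e_t$ is that expert's output.

> **Algorithm 2: Reweigh**
>
> Give a path with $j$ constant pieces the weight $W(e)=(2M)^{-2j}$. Set $\lambda=\frac12(qM)^{-1/2}$. In each round:
>
> 1. Report a $W$-weighted median $\hat\mu_t$ of the values $e_t$.
> 2. Set $\sigma_{e,t}=\mathrm{sign}(e_t-\hat\mu_t)$, choosing values in $[-1,1]$ at ties so that $\sum_eW(e)\sigma_{e,t}=0$.
> 3. Draw $a_t\sim\mathrm{Bern}(q)$ and multiply $W(e)$ by $1+\lambda\sigma_{e,t}a_t(C_t-\hat\mu_t)$.

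## 4 THEORETICAL ANALYSIS

**Minimax Analysis.** Tildes hide powers of $\log(1/\Delta)$, and throughout $T\ge1/\Delta$.

**Theorem 4.1.** *For every detector:*

*(i) $\alpha=1/3$ if and only if $p\le3$;*

*(ii) $\alpha=1/4$ if and only if $p=\infty$;*

*(iii) if $3<p<\infty$, then*
$$\frac14<\max\Big\{\frac1p,\ \frac{p+3}{4p+11}\Big\}\le\alpha\le\frac{p+1}{4p}<\frac13 .$$

The positive half of (i) comes from the following trade-off.

**Lemma 4.2.** *Let $\max\{p,3\}<p'<\infty$. For all sufficiently small $\Delta$ and all $q\in[\Delta,1]$, Reweigh satisfies*
$$\sup_{\mathcal P}\mathbb ER\le\Delta^{1/p'}+\widetilde O\big(\sqrt{\Delta/q}\big),$$
*where the hidden factor does not depend on the detector. Every policy with $\sup_{\mathcal P}\mathbb EQ\le q$ has worst-case risk $\Omega(\sqrt{\Delta/q})$.*

Here is the intuition for the number three. The $1/\Delta$ inputs of one period resolve profile patterns down to amplitude $\gamma=\Delta^{1/p}$. Finer patterns move the accuracy invisibly at speed $\gamma\Delta$. Ignoring them costs $\gamma$, and tracking them with labels costs $(\gamma\Delta)^{1/4}$. Both exceed $\Delta^{1/3}$ exactly when $p>3$.

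Reaching this threshold is the main difficulty, because only about $\Delta^{-2/3}$ inputs are close to the current distribution. Uniform convergence on that window supports the rate $\Delta^{1/3}$ only for $p\le2$. Amortized balancing spreads the complexity of $\mathcal F$ over the whole period.

The two extreme exponents correspond to free labels and to useless inputs.

**Proposition 4.3.** *Suppose $\mathcal F$ contains a nonconstant function. A policy given every label has long-run worst-case risk $\Omega(\Delta^{1/3})$. A policy that ignores the inputs has long-run worst-case loss $\Omega(\Delta^{1/4})$.*

**Analysis of Common Detectors.** The upper end of (iii) is attained for every integer $p>3$.

**Theorem 4.4.** *The following hold.*

| Detector | $p$ | $\alpha$ |
|---|---|---|
| Kolmogorov–Smirnov distance on a scalar score | $\le1$ | $1/3$ |
| Distance between means of a bounded Hilbert embedding (including MMD) | $\le2$ | $1/3$ |
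| Wasserstein-1 distance on embeddings dense in $[0,1]^k$ | $k$ | $\min\{\frac13,\frac{k+1}{4k}\}$ |
| Total variation on an infinite $\mathcal X$ | $\infty$ | $1/4$ |

**Robustness Analysis.** At a given label budget, a wrong detector does no harm beyond logarithms.

**Theorem 4.5.** *On any independent stream with $\sum_t|\mu_{t+1}-\mu_t|\le2\Delta T$, and with any base estimator, Reweigh has $\mathbb ER=\widetilde O((\Delta/q)^{1/3})$.*

This covers all of GZZ's Lipschitz drifts and matches PQ's trade-off.

## 5 DISCUSSION

**Related Works.** The exponent $1/3$ is classical for fully labeled drifting data (Barve and Long, 1997). Sequential tests for harmful shift were developed by Podkopaev and Ramdas (2022). Recent monitors use inputs to impute labels (Zhang et al., 2026), to stratify queries (Marsigli and Lopez de Haro, 2026), or to shorten detection delay with finitely many input types (Cao, 2026).

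Algorithm 1 builds on kernel mean matching (Huang et al., 2006) and minimum-variance balancing weights (Zubizarreta, 2015). Hirshberg and Wager (2021) prove efficiency of augmented balancing for a fixed target under Donsker conditions. The closest online work is that of Zhang et al. (2023), who obtain a cube-root excess risk under continuous covariate shift. They assume a labeled source sample, a fixed conditional law, and bounded density ratios that they fit with a parametric model.

Our proofs borrow several ideas. Refreshing covers on nested epochs appears in Blanchard (2025). The principle that slowly changing choices cannot overfit comes from adaptive data analysis (Dwork et al., 2015). Algorithm 2 combines Scheffé comparisons (Devroye and Lugosi, 2001), defensive forecasting (Vovk et al., 2005) and switching experts (Herbster and Warmuth, 1998). Appendix A.5 uses a multilevel estimator (Giles, 2008) and a coverability sum (Xie et al., 2023).

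**Broader Impacts & Limitations.** Our results suggest keeping old labels and reweighting them. They concern statistical cost: the general test families can be exponentially large, and we report no experiments. The gains also require profile changes to be occasional. A profile that itself drifts by $\Delta$ in every round restores GZZ's lower bound.

**Conclusion & Future Directions.** One exponent decides whether a valid detector gives the full polynomial benefit of free labels, part of it, or none. For general detectors with $3<p<\infty$, we only bracket $\alpha$. Its exact value, and an efficient form of amortized balancing, remain open.

## A MATHEMATICAL DETAILS AND PROOFS

### A.1 Definitions & Notation

We take $\Delta$ small and write $\lesssim$ for inequality up to a factor polynomial in $\ell$. In A.2 and A.3 this factor is universal.

A *run* consists of $M$ steps with one profile $\eta\in\mathcal F$. A shorter stretch can be extended to a run by freezing its last distribution. Within a run, $P'_t$ and $P_t$ are the design and estimation laws. Put $\delta=2\Delta$. Then
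$$d_{\rm TV}(P_t,P_{t+1})\le\delta,\quad d_{\rm TV}(P_t,P_t')\le\delta,\quad M\delta\le4,\quad n\delta\le12n^{-1/2}.$$
For a fixed $g$ with $|g|\le1$ and $t\geq n$,
$$\mathbb E|\hat P_tg-P_tg|\le n^{-1/2}+2n\delta=O(M^{-1/3}).\tag{1}$$
The *run error* of a base estimator is $\mathcal E=\sup_{\rm runs}\sum_{t\le M}\mathbb E|\tilde\mu_t-P_t\eta|$, with outputs clipped to $[0,1]$.

We use two published bounds.

*Bernstein's inequality.* Let $U_u$ be independent, with $|U_u|\le1/\tau$ and $\sum_u\mathbb EU_u^2\le v/\tau$. Except with probability $2e^{-z}$,
$$\Big|\sum_u(U_u-\mathbb EU_u)\Big|\le\sqrt{2vz/\tau}+2z/\tau.\tag{2}$$

*Covering numbers (Alon et al., 1997).* On any $m$ inputs, $\mathcal F$ contains a sup-norm $\gamma$-net with log-size
$$O\big(\mathrm{fat}(\gamma/8)\log^2(2m/\gamma)\big).\tag{3}$$

That result uses the usual fat-shattering dimension, which equals ours. Indeed, $\mathcal F$ is convex and closed under $f\mapsto1-f$. If functions $f_\sigma$ shatter a set with margin $\gamma$ around arbitrary thresholds, then $(f_\sigma+1-f_{-\sigma})/2$ do so around $1/2$. By separation, the convex hull of their restrictions contains $\frac12+[-\gamma,\gamma]^m$.

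### A.2 Preliminary Results

**Lemma A.1 (Reduction to One Run).** *On $\mathcal P$, Reweigh has $\mathbb ER=O(\Delta\mathcal E+\ell\sqrt{\Delta/q})$.*

*Proof.* There are at most $(2M^2)^j$ paths with $j$ pieces, so the initial total weight is at most one. Updates preserve the total. For a path with $j$ pieces, therefore,
$$\sum_t\log\big(1+\lambda\sigma_{e,t}a_t(C_t-\hat\mu_t)\big)\le2j\log(2M).$$
Both $\sigma_{e,t}$ and $\hat\mu_t$ depend only on earlier rounds. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ and taking expectations gives
$$\mathbb E\sum_t\sigma_{e,t}(\mu_t-\hat\mu_t)\le\frac{2j\log(2M)}{\lambda q}+\lambda M.$$
Since $|e_t-\hat\mu_t|=\sigma_{e,t}(e_t-\hat\mu_t)$, we have $|\hat\mu_t-\mu_t|\le2|e_t-\mu_t|+\sigma_{e,t}(\mu_t-\hat\mu_t)$. Hence, in each period,
$$\sum_t\mathbb E|\hat\mu_t-\mu_t|\le2\sum_t\mathbb E|e_t-\mu_t|+O\big(j\ell\sqrt{M/q}\big).\tag{4}$$

Period boundaries and profile changes cut the stream into at most $3\Delta T$ segments. On each, follow the base estimator started at its first round. Holding an estimate for two rounds adds at most $2\Delta$ per round, so this expert's error on the segment is at most $2\mathcal E+O(1)$. Summing (4) proves the claim. ∎

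*Proof of Theorem 4.5.* Inequality (4) uses no assumption on the drift. With window length $m$, the PQ-like expert has total expected error at most $m+T/\sqrt{mq}+2m\Delta T$. For our choice of $m$ this is $O(T(\Delta/q)^{1/3})$. Apply (4) with $j=1$ in each period. ∎

**Lemma A.2 (Nets Generalize).** *Let $H\ge\ell$ bound the log-size of a $\gamma$-net on every set of at most $2M$ inputs. In a run, with probability at least $1-1/M$, all $s\le M$ and $f\in\mathcal F$ satisfy*
$$\sum_{u\le s}P_u(|f-\eta|>7\gamma)\le8\,\#\{u\le s:|f-\eta|(X'_u)>5\gamma\}+44H.$$

*Proof.* Since $M\delta\le4$, it suffices to prove this with $P'_u$ and $40H$. Fix $s$ and draw an independent ghost copy of the design inputs. If some $f$ violates the bound, Chebyshev's inequality shows that its ghost count of $\{|f-\eta|>7\gamma\}$ is at least half its mean with probability at least $1/2$.

Approximate $f$ by $\bar f$ in a $\gamma$-net of the combined sample. Let $D$ and $D'$ count the design and ghost points with $|\bar f-\eta|>6\gamma$. Then $D'\ge4D+20H$. Thus $V=D+D'\ge20H$ and $D'-D\ge3V/5$.

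Swap each design point with its ghost at random. This preserves the joint law, the net and $V$. For fixed $\bar f$, the difference $D'-D$ becomes a sum of at most $V$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-0.18V}\le e^{-3.6H}$. A union bound over the net and $s$ gives failure probability at most $2Me^{-2.6H}\le1/M$. ∎

**Lemma A.3 (Amortized Balancing).** *Fix the test families independently of the estimation inputs. Algorithm 1 has two properties.*

*(a) Let $\mathcal G$ be active on $I$ and put $h=2+\log|\mathcal G|$. For every $g\in\mathcal G$, with sums over $t\in I$, $t\ge n$,*
$$\sum_t\mathrm{imb}_t(w_t,g)\lesssim\Big(h\sum_t\hat P_tg^2\Big)^{1/2}+h+\frac{|I|}{\sqrt n}.$$

*(b) $\mathbb E\|w_t\|_2^2\le11\ell^2/t$ for $n\le t\le M$.*

*Proof of (a).* By Markov's inequality, the violated functions have $\pi_t^\beta$-mass at most $1/M$. Each normalizing factor is therefore at most $1+2/M$, and their product is at most $e^2$. So $g$ is violated at rate $\beta$ at most $h/\beta$ times.

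Rate $1$ is never violated, since the imbalance is at most $\ell+1$. Let $\beta_t$ be the smallest rate at which $g$ is not violated at step $t$. Either $\beta_t=1/M$, or $g$ is violated at rate $\beta_t/2$. Consequently,
$$\sum_t\beta_t\le1+\sum_\beta2\beta\cdot\frac h\beta=1+2\ell h.$$
Now sum $\mathrm{imb}_t(w_t,g)\le\mathrm{tol}_t^{\beta_t}(g)+1/M$ and apply Cauchy–Schwarz.

*Proof of (b).* We construct weights of small norm and show that they are usually feasible.

*Construction.* For a power of two $\tau\in[n,t]$, let $m_\tau(x)=\min_{t-\tau<u\le t}P_u(x)$. Set $m_\tau=0$ for $\tau>t$, and $\nu_\tau=m_\tau-m_{2\tau}$. For $\tau\le t$,
$$0\le P_t-m_\tau\le\sum_{t-\tau<u<t}(P_{u+1}-P_u)_+,$$
so $P_t-m_\tau$ has mass at most $\tau\delta$. Thus $\sum_\tau\nu_\tau=m_n$ misses at most $n\delta$ of the mass of $P_t$. The mass of $\nu_\tau$ is at most $2\tau\delta$ if $2\tau\le t$, and at most one otherwise.

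Define
$$w^{(\tau)}_u=\frac{\nu_\tau(X_u)}{\tau P_u(X_u)}\mathbf 1\{t-\tau<u\le t\}\in[0,1/\tau],\qquad w^*=\sum_\tau w^{(\tau)}.$$
Then $\|w^*\|_1\le\ell$ and $\mathbb Ew^{(\tau)}[g]=\nu_\tau g$. Moreover, $\mathbb E\|w^{(\tau)}\|_2^2\le\nu_\tau(\mathcal X)/\tau\le2\delta+2/t\le10/t$. Hence $\mathbb E\|w^*\|_2^2\le10\ell^2/t$.

*Balance for one function.* Fix $g$ and $\beta$, and put $v=P_tg^2+n\delta$ and $y=\beta+5\ell/n$. Apply (2) with $z=\beta\tau+5\ell$ to each $w^{(\tau)}[g]$. Apply it also to $\hat P_tg$ and $\hat P_tg^2$, with $\tau=n$. The variance condition holds because $\nu_\tau\le P_u$ throughout its window and $P_ug^2\le v$ on the last $n$ steps.

If none of these bounds fails, each deviation from the mean is at most $\sqrt{2vy}+2y$. The bound for $\hat P_tg^2$ then gives $v\le2\hat P_tg^2+6y+4n\delta$. For $A$ large enough,
$$\mathrm{imb}_t(w^*,g)\le(\ell+1)\big(\sqrt{2vy}+2y\big)+3n\delta\le\mathrm{tol}_t^\beta(g).$$

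*Balance under $\pi_t^\beta$.* A failure event at scale $\tau$ depends only on the last $\tau$ inputs, so it is independent of $\pi^\beta_{t-\tau+1}$. Since the normalizing factors are at least one,
$$\pi^\beta_t(g)\le e^{\beta\tau}\pi^\beta_{t-\tau+1}(g).$$
The expected $\pi_t^\beta$-mass of functions failing a given bound is therefore at most $e^{\beta\tau}\cdot2e^{-\beta\tau-5\ell}=2e^{-5\ell}$.

There are at most $\ell+2$ bounds, and imbalances are at most $\ell+1$. So at $w^*$, the left side of each balance constraint has mean at most $12\ell^2e^{-5\ell}$. There are at most $\ell^3$ constraints. By Markov's inequality, $w^*$ is infeasible with probability at most $12\ell^5M^2e^{-5\ell}\le1/M$. Since $\|w_t\|_2\le1$ always, $\mathbb E\|w_t\|_2^2\le10\ell^2/t+1/M$. ∎

**Lemma A.4 (Assouad's Bound).** *Let $\theta$ be uniform on $\{\pm1\}^B$, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Suppose the observation laws satisfy*
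$$\mathbb E_\theta\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le B/2.$$
*Then any guesses of the $\theta_i$ have average error probability at least $1/4$.*

*Proof.* By the inequalities of Pinsker and Jensen, the average total variation between neighbors is at most $1/2$. A test between two equally likely laws errs with probability at least $(1-d_{\rm TV})/2$. ∎

We use this with the chain rule and the bound $\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le\frac{16}3(a-b)^2$ for $a,b\in[\frac14,\frac34]$.

### A.3 Proof of Lemma 4.2

**Upper bound.** Choose $\max\{p,3\}<p''<p'$. Let $\epsilon=2^{-J}$ be the least power of two that is at least $M^{-1/p''}$. For $0\le j\le J$, set
$$\gamma_j=2^{-j},\qquad\tau_j=M\epsilon/\gamma_j,\qquad H_j=\tau_j^2/M .$$
Each $\tau_j$ is a power of two in $[n,M]$, and $H_j\ge\ell$ for $j\geq1$.

For some $r\in(3,p'')$ we have $\mathrm{fat}(\gamma)=O(\gamma^{-r})$. By (3), the log-size of a $\gamma_j$-net on $2M$ inputs, divided by $H_j$, is $O(\ell^2\epsilon^{-r}/M)=o(1)$. For small $\Delta$, these nets therefore have log-size at most $H_j$.

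*Step 1: approximations of the profile.* For $j\ge1$, let $\mathcal N_{j,s}$ be such a net on $X_1',\dots,X_s'$. Let $f_{j,s}\in\mathcal N_{j,s}$ be within $\gamma_j$ of $\eta$ on those inputs. Set $\mathcal N_{0,s}=\{0\}$ and $f_{0,s}=0$. Define the exceptional sets
$$E_{j,s}=\{x:|f_{j,s}(x)-\eta(x)|>7\gamma_j\}.$$
By Lemma A.2, except with probability $\ell/M$,
$$\sum_{u\le s}P_u(E_{j,s})\le44H_j\quad\text{for all }j,s.\tag{5}$$
Failure adds at most $\ell$ to the run error. We condition on design inputs satisfying (5).

Let $\tau\ge\tau_j$, and let $s$ be a positive multiple of $\tau$. Averaging over the $\tau$ steps ending at $s$ and using the drift bound gives
$$P_u(E_{j,s})\le44H_j/\tau+2\tau\delta\le52\tau/M\qquad(s\le u\le s+\tau).\tag{6}$$

*Step 2: the test families.* Fix $t$. For each power of two $\tau\le M$, write $s_\tau=\tau\lfloor(t-1)/\tau\rfloor$. Start from $F_{j,M}=f_{j,0}$. For $\tau=M/2,M/4,\dots$, let $F_{j,\tau}(x)$ be the projection of $F_{j,2\tau}(x)$ onto the interval with center $f_{j,s_\tau}(x)$ and radius $14\gamma_j\log_2(M/\tau)$. Then
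$$|F_{j,\tau}-\eta|\le14\ell\gamma_j\ \text{ off }E_{j,s_\tau},\qquad F_{j,\tau}=F_{j,2\tau}\ \text{ off }E_{j,s_\tau}\cup E_{j,s_{2\tau}}.\tag{7}$$
The second statement holds because, off those sets, the center moves by at most $14\gamma_j$ while the radius grows by that amount.

For $j\ge1$, let $G_{j,\tau}$ be $F_{j,\tau}-F_{j-1,\tau}$ clipped to $\pm42\ell\gamma_j$. Set $G_{j,2M}=0$. Define the *links*
$$g_{j,\tau}=\frac{G_{j,\tau}-G_{j,2\tau}}{84\ell\gamma_j},\qquad\tau_j\le\tau\le M .$$

A link takes values in $[-1,1]$. It is the same function throughout the dyadic interval $I$ of length $\tau$ that contains $t$. It is determined by at most $2\ell$ elements of nets available when $I$ begins.

The test family for $(j,I)$ consists of all functions produced by this recipe from arbitrary elements of those nets, and it is active on $I$. It can be built without knowing $\eta$, and its log-size is at most $2\ell H_j$. At most $\ell^2$ families are active at once.

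*Step 3: bias on the links.* For $t>2\tau$, (7) shows that $g_{j,\tau}$ vanishes outside four exceptional sets. Each has $P_t$-mass $O(\tau/M)$ by (6). Bounding the first $2\tau$ steps trivially gives $\sum_tP_tg_{j,\tau}^2=O(\tau)$. Since $Mn\delta\le4\tau$, also $\sum_t\mathbb E\hat P_tg_{j,\tau}^2=O(\tau)$.

Apply Lemma A.3(a) on each of the $M/\tau$ intervals, followed by Cauchy–Schwarz and (1):
$$\sum_{t\ge n}\mathbb E\big|w_t[g_{j,\tau}]-P_tg_{j,\tau}\big|\lesssim\sqrt{\frac M\tau H_j\,\tau}+\frac M\tau H_j+M^{2/3}\le3\tau_j.$$
Because $\gamma_j\tau_j=M\epsilon$, the rescaled links together contribute bias $\lesssim M\epsilon$.

*Step 4: bias on the remainder.* The rescaled links sum to $\sum_jG_{j,\tau_j}$. Put
$$r_t=\eta-\sum_{j=1}^JG_{j,\tau_j},\qquad B_j=E_{j,s_{\tau_j}}\cup E_{j-1,s_{\tau_j}}.$$
Off $B_1\cup\dots\cup B_i$, (7) shows that the first $i$ terms are unclipped. It also gives $F_{j-1,\tau_j}=F_{j-1,\tau_{j-1}}$ for $j\le i$, because $\tau_j=2\tau_{j-1}$. These terms therefore telescope to $F_{i,\tau_i}$. The remaining terms total at most $42\ell\gamma_i$ in absolute value. Taking the largest such $i$ at each input yields
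$$|r_t|\le56\ell\Big(\epsilon+2\sum_j\gamma_j\mathbf 1_{B_j}\Big).$$

For $t>\tau_j$, (5) and (6) give $P_t(B_j)=O(\tau_j/M)$ and $\sum_{u\le t}P_u(B_j)=O(H_j)$. By Cauchy–Schwarz and Lemma A.3(b),
$$\mathbb E\sum_{u\le t}|w_{t,u}|\mathbf 1_{B_j}(X_u)\le\Big(\mathbb E\|w_t\|_2^2\sum_{u\le t}P_u(B_j)\Big)^{1/2}\lesssim\sqrt{H_j/t}.$$
Summed over $t$, this is $\lesssim\sqrt{H_jM}=\tau_j$. Steps $t\le\tau_j$ also contribute $\lesssim\tau_j$, since $\|w_t\|_1\le\ell$. Hence
$$\sum_{t\ge n}\mathbb E|w_t[r_t]-P_tr_t|\lesssim M\epsilon+\sum_j\gamma_j\tau_j\lesssim M\epsilon .$$

*Step 5: label noise.* The weights depend only on inputs. Given all inputs, the unclipped $\tilde\mu_t$ has mean $w_t[\eta]$ and variance at most $\|w_t\|_2^2/q$. By Lemma A.3(b), its total expected deviation is $\lesssim\sqrt{M/q}$.

The first $n$ steps cost at most $n\le M\epsilon$. Altogether $\mathcal E\lesssim M\epsilon+\sqrt{M/q}$, and Lemma A.1 gives $\mathbb ER\lesssim\epsilon+\sqrt{\Delta/q}$. Since $p''<p'$, the first term, with its logarithms, is at most $\Delta^{1/p'}$ for small $\Delta$.

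**Lower bound.** Keep the input constant. Form $B=\lfloor T/\lceil1/\Delta\rceil\rfloor\ge\Delta T/4$ blocks of length $\lceil1/\Delta\rceil$, which cover at least half the stream. In block $i$ use the constant profile $\frac12+\epsilon\theta_i$, where now $\epsilon=\sqrt{\Delta/(176q)}$. Use $\frac12$ in leftover rounds.

The sum in Lemma A.4 is at most $22\epsilon^2qT\le B/2$. Apply that lemma to the decisions at each position within the blocks. The hinge risk is at least $\epsilon/8$. ∎

### A.4 Proof of Theorem 4.1

For a block of length $L$, define the *tent* at its $j$th round by $\varphi_t=\min\{j,L+1-j\}/(4L)$. It is at most $1/4$ and sums to at least $L/16$. Its increments and end values are at most $1/(4L)$.

**Lemma A.5.** *If $3<p'<p$, then $\alpha\le(p'+1)/(4p')$.*

*Proof.* There are arbitrarily small $\gamma$ with $\mathrm{fat}(\gamma)\ge\gamma^{-p'}$. For this proof, set
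$$M=\lfloor\gamma^{-p'}/2\rfloor,\quad\Delta=1/M,\quad\epsilon=(\gamma/M)^{1/4},\quad N=\lfloor\epsilon M\rfloor.$$
Let $r$ be the least integer with $r!\ge100M$, so $r=o(\log M)$. Put
$$B=\big\lceil(44r\,25^r)^{1/3}\gamma/\epsilon\big\rceil.$$
Since $p'>3$, we have $\gamma/\epsilon=(\gamma^3M)^{1/4}\ge1$. Consequently,
$$B\le M^{1/4+o(1)},\qquad\gamma/B=\epsilon M^{-o(1)},\qquad B^3\ge44r\,25^r\gamma^2N.$$

*One period.* Name $2M$ shattered inputs $(x,z)$, with $x\in[M]$ and $z=\pm1$. Independently and uniformly, draw $\theta\in\{\pm1\}^B$ and, for each $x$, a block index $i_x\in[B]$ and a sign $\sigma_x$.

Form $B$ blocks of length $L=\lfloor M/B\rfloor$, and set $\varphi_t=0$ afterwards. In block $i$, draw $x$ uniformly and draw $z$ with mean $\varphi_t\sigma_x\mathbf 1\{i_x=i\}$. By shattering, there is $\eta\in\mathcal F$ with
$$\eta(x,z)=\tfrac12+\gamma\xi_xz,\qquad\xi_x=\theta_{i_x}\sigma_x .$$
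If $k_i=\#\{x:i_x=i\}$, then $\mu_t=\frac12+\gamma\theta_i\varphi_tk_i/M$ in block $i$.

Our prior is this law conditioned on $M/(2B)\le k_i\le2M/B$ for all $i$. By Chernoff's bound, that event has probability at least $0.99$. On it, consecutive input laws within a block differ by at most $1/(4BL)\le\Delta/2$. At the ends of a block they are within $\Delta/2$ of uniform. So the drift constraint holds.

*Information in a label.* A policy whose prior-average query count exceeds $N/100$ already has loss $\Omega(\epsilon)$. For any other policy, stop its queries after $N$ labels and drop the conditioning on the $k_i$. These changes alter probabilities by at most $0.02$.

Give the policy all inputs in advance. Their law does not depend on $\theta$. Except with probability $M/r!\le0.01$, no $x$ occurs more than $r$ times. Condition on such inputs.

The pairs $(i_x,\sigma_x)$ remain independent. Each occurrence of $x$ contributes a likelihood factor in $[\frac34,\frac54]$. Therefore
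$$\kappa_{x,i}=\mathbb E[\sigma_x\mathbf 1\{i_x=i\}\mid\text{inputs}]$$
satisfies $|\kappa_{x,i}|\le(5/3)^r/B$. It vanishes unless $x$ occurs in block $i$. Given $\theta$ and the inputs, the mean of $\xi_x$ is $m_x=\sum_i\theta_i\kappa_{x,i}$.

Earlier labels at $x$ update this mean to $(m_x+b)/(1+m_xb)$. Here $(1+b)/(1-b)\in[3^{-r},3^r]$ is their likelihood ratio for $\xi_x=1$ against $\xi_x=-1$, and it does not depend on $\theta$. The update is $3^r$-Lipschitz in $m_x$.

Flipping $\theta_i$ thus changes the next label's mean by at most $2\gamma5^r/B$, and it does so for at most $r$ values of $i$. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le22r\,25^r\gamma^2N/B^2\le B/2 .$$

*Conclusion.* Apply Lemma A.4 and undo the modifications. At each position in the blocks, the original policy decides wrongly with average probability at least $\frac14-0.03>\frac15$. Since $\sum_t\varphi_t\ge M/32$, its hinge risk is at least $\gamma/(320B)$.

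Every policy therefore has prior-average loss at least $\epsilon M^{-o(1)}$. Concatenate independent periods. The resulting streams lie in $\mathcal P$, and earlier periods supply only independent randomness. Along our sequence of $\Delta$, we obtain $\mathcal L^*(\Delta)\ge\Delta^{(1+1/p')/4+o(1)}$. ∎

**Lemma A.6.** *If $p<p'<\infty$, then $\alpha\ge(p'+3)/(4p'+11)$.*

*Proof.* We use a base estimator that learns the profile coarsely and tracks the residual with labels. Set $\gamma=\Delta^{1/(4p'+11)}$ and $q=\gamma^{p'+3}$. Then $q^4=\gamma\Delta$ and $q\ge\Delta^{1/3}$. By (3), Lemma A.2 applies with $H\lesssim\gamma^{-p'}$.

At step $t$, take a $\gamma$-net on the design inputs so far. Let $f^*$ be an element approximating $\eta$. For net elements $f,f'$, define
$$D(f,f')=\{u\le t:|f-f'|(X_u')>4\gamma\},$$
$$Z(f,f')=\sum_{u\in D(f,f')}a_u'\,\mathrm{sign}\big((f-f')(X_u')\big)\Big(C_u'-\tfrac{f+f'}2(X_u')\Big).$$
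Let $b_t$ maximize $\min_{f'}Z(b_t,f')$ over the net.

Given the inputs, each summand $U$ of $Z(f^*,f)$ has $|U|\le1$, mean at least $q\gamma$, and second moment at most $q$. So $\mathbb Ee^{-\gamma U/2}\le e^{-q\gamma^2/4}$. Except with probability $e^{-H}\le1/M$, all $f$ in the net satisfy
$$Z(f^*,f)\ge q\gamma|D(f^*,f)|/2-4H/\gamma .$$
The choice of $b_t$ and antisymmetry of $Z$ then give $Z(f^*,b_t)\le4H/\gamma$. Thus $|D(f^*,b_t)|\le16H/(q\gamma^2)\lesssim q^2M$.

Let $E=\{|b_t-\eta|>7\gamma\}$. Lemma A.2 gives $\sum_{u\le t}P_u(E)\lesssim q^2M$. If $t\ge qM$, averaging over a window of length $\lceil qM\rceil$ shows that $P_u(E)\lesssim q$ for every $u\le t$. Hence
$$|P_u(\eta-b_t)-P_t(\eta-b_t)|\lesssim\gamma\Delta(t-u)+q .$$

With $m=\min\{t,\lceil q^{-3}\rceil\}$, output
$$\tilde\mu_t=\hat P_tb_t+\frac1{qm}\sum_{t-m<u\le t}a_u\big(C_u-b_t(X_u)\big).$$
Condition on the design data. By (1), the first term estimates $P_tb_t$ with error $O(q)$. The second estimates $P_t(\eta-b_t)$ with bias $\lesssim\gamma\Delta q^{-3}+q=2q$ and standard deviation at most $q+(qt)^{-1/2}$.

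The first $\max\{n,qM\}$ steps and the failure events cost $O(qM)$. So $\mathcal E\lesssim qM$, and Lemma A.1 gives loss $\widetilde O(q)$. ∎

*Proof of Theorem 4.1.* The lower bound in Lemma 4.2 uses only constant profiles, so it holds for every detector. A policy with worst-case loss $L$ has query rate at most $\max\{\Delta,L/c\}$, and therefore $L=\Omega(\Delta^{1/3})$. Thus $\alpha\le1/3$.

Streams in $\mathcal P$ satisfy the hypothesis of Theorem 4.5, so taking $q=\Delta^{1/4}$ gives $\alpha\ge1/4$. For finite $p$, Lemma 4.2 with $q=\Delta^{1/3}$ gives $\alpha\ge1/\max\{p,3\}$.

Letting $p'\to p$ in Lemmas A.5 and A.6 now proves (iii), and gives $\alpha=1/4$ when $p=\infty$. The cases $p\le3$, $3<p<\infty$ and $p=\infty$ yield disjoint ranges of $\alpha$, which proves (i) and (ii). ∎

### A.5 Proof of Theorem 4.4

**Values of $p$.** Suppose $2m$ inputs are $\gamma$-shattered. For every split into equal halves, the uniform laws on the halves are at $\mathsf d$-distance at least $2\gamma$.

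For Kolmogorov–Smirnov distance, sorting and alternating gives distance at most $1/m$, so $p\le1$. For a bounded Hilbert embedding, splitting fixed pairs at random gives expected distance $O(m^{-1/2})$, so $p\le2$. Total variation is valid for every profile, so $p=\infty$.

For Wasserstein distance, $\mathcal F$ consists of the 1-Lipschitz functions of the embedding. A set is shattered exactly when its embeddings are $2\gamma$-separated, so $p=k$.

By Theorem 4.1, it remains to attain the exponent $(k+1)/(4k)$ for $k>3$. Constants below may depend on $k$.

**Estimator.** Put $J=\lfloor k^{-1}\log_2M\rfloor$, $\gamma=2^{-J}$ and $q=(\gamma\Delta)^{1/4}$. Then $q=\Theta(\Delta^{(k+1)/(4k)})$ and $q^3M=\Omega(1)$.

At level $j\le J$, partition $[0,1]^k$ into cubes of side $2^{-j}$. At step $t$, let $V_{j,u}$ be the average of $a'C'/q$ over the design inputs so far in the cube of $X_u$. If there are none, or if $j=J+1$, set $V_{j,u}=a_uC_u/q$. Set $V_{-1,u}=0$. Output
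$$\tilde\mu_t=\sum_{j=0}^{J+1}\frac1{m_j}\sum_{t-m_j<u\le t}(V_{j,u}-V_{j-1,u}),\qquad m_j=\min\{t,\lceil2^jqM\rceil\}.$$

**Bias.** Given all inputs, $V_{j,u}$ has mean $\bar\eta_j(X_u)$, where $\bar\eta_j$ depends only on design inputs. We have $\|\bar\eta_j-\eta\|_\infty=O(2^{-j})$ and $\bar\eta_{J+1}=\eta$. The conditional mean of $\tilde\mu_t$ therefore has expected error
$$O\Big(\sum_j2^{-j}\big(m_j\delta+m_j^{-1/2}\big)\Big)\lesssim q+t^{-1/2}.$$

**Noise.** Fix $j\le J$ and consider the average of $V_{j,u}$ over the last $m\in\{m_j,m_{j+1}\}$ steps. Let $\hat P$ be the empirical law of that window, and let $N_K$ count design inputs in cube $K$. The conditional variance is at most
$$\frac2q\sum_K\frac{\hat P(K)^2}{1+N_K}.$$
This covers empty cubes because $\hat P(K)/m\le\hat P(K)^2$.

Put $S_u(K)=\sum_{v\le u}P_v(K)$. Since $\mathbb EN_K\ge S_t(K)-4$,
$$\mathbb E\frac1{1+N_K}=\int_0^1\mathbb Ey^{N_K}\,dy\le\int_0^1e^{-(1-y)\mathbb EN_K}\,dy=O\Big(\frac1{1+S_t(K)}\Big).$$
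Design and estimation inputs are independent, and $S_t\ge S_u$. So the expected variance is at most a constant times the window average of
$$\frac1q\sum_K\frac{P_u(K)^2+P_u(K)/m}{1+S_u(K)}.$$

Now use
$$\sum_u\frac{P_u(K)}{1+S_u(K)}\le\log(1+M),\qquad\sum_K\max_uP_u(K)\le1+M\delta\le5 .$$
Each $u$ has total weight $O(\ell)$ across the windows. When $m=t$, the term containing $1/m$ is at most $1/(qt)$. Otherwise $m\ge2^jqM$. Summed over $t$, the expected variances are therefore
$$\lesssim\frac1q\Big(1+\frac{2^{jk}}{2^jqM}\Big)\le\frac1q+\frac\gamma{q^2}=O(q^2M).$$
At level $J+1$, the variance is at most $1/(qm_{J+1})$, and the same bound holds.

Cauchy–Schwarz gives $\mathcal E\lesssim qM$. By Lemma A.1, the loss is $\widetilde O(q)$. ∎

### A.6 Proof of Proposition 4.3

Halving a nonconstant member of $\mathcal F$ and adding a constant gives $\eta\in\mathcal F$ and inputs $x_\pm$ with $\eta(x_\pm)=\frac12\pm a$, for some $0<a\le\frac14$.

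For $\Delta\le\epsilon\le1$, use blocks of length $L=\lceil\epsilon/\Delta\rceil$. In block $i$, let $X_t=x_+$ with probability $\frac12+\epsilon\theta_i\varphi_t$, and $X_t=x_-$ otherwise. This stream lies in $\mathcal P$, and $\mu_t=\frac12+2a\epsilon\theta_i\varphi_t$.

Given the inputs, labels carry no further information about $\theta$. So the divergence per block is at most $22\epsilon^2L\le44\epsilon^3/\Delta$. Lemma A.4 with $\epsilon=(\Delta/88)^{1/3}$ gives risk $\Omega(\Delta^{1/3})$.

For a policy that ignores inputs and has query rate at most $q$, the average divergence per block is at most $44q\epsilon^3/\Delta$. Its risk is therefore $\Omega(\min\{1,(\Delta/q)^{1/3}\})$. Taking $q$ to be its worst-case loss divided by $c$ shows that this loss is $\Omega(\Delta^{1/4})$. ∎
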